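# The Exact Convergence Rate of Cyclic Block Coordinate Descent for Smooth Convex Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic block coordinate descent (CBCD) is a standard iterative method for fitting models with many parameters. Its known $O(1/k)$ guarantees after $k$ cycles involve the radius of a level set, which can be infinite. In this paper, we determine its dimension-free worst-case rate in terms of the initial distance to a minimiser. For $L$-smooth convex functions, any number $n\ge2$ of blocks and any constant step size up to $1/L$, the rate is $\Theta(k^{-\alpha})$, where $\alpha<1$ is given by one explicit scalar equation. With step size $1/L$, the exponent is $4\sqrt3/7$ for two blocks, $\sqrt{18/19}$ for three blocks and asymptotically $\pi/\ln n$ for many blocks. For two blocks with their own Lipschitz constants $L_i$, we find the rate for all step sizes $h/L_i$ with $0<h<2$. The usual choice $h=1$ gives $\Theta(k^{-2\sqrt2/3})$. The upper and lower bounds agree up to factors independent of $k$.

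## 1 Introduction

Block coordinate descent is a family of iterative algorithms for the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where the variables are split into $n$ blocks and each step changes one block. It is common in machine learning because a partial gradient is often much cheaper than a full one (Wright, 2015). In this work, $f$ is smooth and convex and the blocks are visited in a fixed cyclic order.

Gradient descent has error $O(L\|x_0-x_*\|^2/k)$ after $k$ steps. Randomised coordinate descent has a similar guarantee in expectation (Nesterov, 2012; Lu and Xiao, 2015). For the cyclic order, the classical bound of Beck and Tetruashvili (2013) replaces $\|x_0-x_*\|$ by the radius of the initial level set. Kamri et al. (2022, 2025) pointed out that this is a stronger assumption than is usual in convex optimisation. They computed numerical bounds that need only the initial distance. Such computations cover finitely many cycles and leave the asymptotic rate open.

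We determine this rate. Its exponent is $\cos\theta$, where $\theta$ is the largest angle that the method can sustain between its motion and the negative average gradient. We compute $\theta$ for every number of blocks. The upper bound comes from an explicit weighting of the smoothness inequalities between pairs of iterates. The lower bound comes from functions on which the method approaches the angle $\theta$ and drifts away from the minimiser.

Section 2 reviews earlier work, Section 3 states the algorithm and the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Related work

We first discuss convergence guarantees and proof techniques, and then the settings in which the cyclic order is used.

### 2.1 Theoretical aspects

The level-set bound of Beck and Tetruashvili (2013) was extended by Hong et al. (2017). Its dependence on $n$ was improved by Sun and Hong (2015). Saha and Tewari (2013) obtained an $O(1/k)$ bound in the initial distance under an isotonicity condition. For quadratics, Sun and Ye (2021) proved a gap of order $n^2$ between the cyclic and random orders. That gap concerns the dependence on $n$, whereas we study the exponent of $k$. Bolte and Pauwels (2022) showed that exact block minimisation can produce non-convergent iterates.

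The work closest to ours is that of Kamri et al. (2022) on globally smooth functions and of Kamri et al. (2025) on block-wise smooth functions. Both use the performance estimation method of Drori and Teboulle (2014).

Our proofs use three established ideas. Weighting inequalities between iterates and checking the result frequency by frequency is the multiplier method of Zames and Falb (1968), brought to optimisation by Lessard et al. (2016). Building a function from prescribed values and gradients by conjugation follows Taylor et al. (2017). Keeping all earlier affine pieces active while new directions appear goes back to Nemirovski and Yudin (1983).

### 2.2 Implementation aspects

Cyclic sweeps are used in popular regression solvers (Friedman et al., 2010). They are also one of the schedules allowed by the partially asynchronous model of parallel computation (Bertsekas and Tsitsiklis, 1989), so our lower bounds apply to that model at the same step sizes. Song and Diakonikolas (2023) obtain initial-distance guarantees by adding extrapolation and averaging to the cyclic method. We study the unmodified method.

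## 3 The CBCD algorithm and its properties

Table 1 collects the main symbols.

**Table 1. List of symbols.**

| Variable | Description |
|---|---|
| $n$, $k$, $t$ | Number of blocks, number of cycles, step index |
| $P_t$ | Orthogonal projection onto block $t \bmod n$ |
| $h$ | Normalised step size |
| $g_t$, $f_t$ | $\nabla f(x_t)$ and $f(x_t)-f(x_*)$ |
| $u_j$ | $\pi j/n$ |
| $\tau,\sigma,\alpha$ | $\tan\theta,\ \sin\theta,\ \cos\theta$ for the critical angle $\theta\in(0,\pi/2)$ |
| $\beta$ | $(1-\alpha)/(2\alpha)$, so that $\alpha=1/(1+2\beta)$ |
| $c,C$ | Positive constants depending only on $n$ and $h$, which may change between occurrences |
| $A\asymp B$ | $cB\le A\le CB$ |

### 3.1 Overview of the algorithm

The blocks are numbered $0,\dots,n-1$ and have arbitrary finite dimensions. Each partial gradient is computed at the most recent point.

**Algorithm 1 (CBCD).**

1. **Initialise:** point $x_0$, step sizes $\gamma_0,\dots,\gamma_{n-1}$, number of cycles $k$.
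2. For $t=0,\dots,kn-1$, set $x_{t+1}=x_t-\gamma_{t\bmod n}P_t\nabla f(x_t)$.
3. Return $x_{kn}$.

### 3.2 Periodic process

The following informal picture guides the proofs. Suppose that the iterates move along a narrow valley and cross it in the same way during every cycle. The gradients are then almost periodic. Each block samples the gradient at its own phase, so the motion need not be parallel to the average gradient.

This discrepancy persists as the gradients become small. If its angle is $\theta$, the distance to the minimiser can grow like $f_t^{-\beta}$. The decrease per cycle is then of order $f_t^{2+2\beta}$, which gives the rate $k^{-\cos\theta}$. The main difficulty is to prove that no irregular oscillation is worse than the worst periodic one.

### 3.3 Convergence analysis

**Assumption 1.** The function $f$ is convex and differentiable and has a minimiser $x_*$.

We consider two smoothness models, each with its usual step sizes and its own measure $R$ of initial distance.

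**Assumption 2 (global smoothness).** The gradient of $f$ is $L$-Lipschitz, $\gamma_i=h/L$ and $R^2=L\|x_0-x_*\|^2$.

**Assumption 3 (block-wise smoothness).** The partial gradient $P_i\nabla f$ is $L_i$-Lipschitz along block $i$, $\gamma_i=h/L_i$ and $R^2=\sum_iL_i\|P_i(x_0-x_*)\|^2$.

In either model, let $\mathcal E_k$ be the supremum of $f_{kn}/R^2$ over all block dimensions, admissible functions and starting points $x_0\ne x_*$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $n\ge2$ and $0<h\le1$. Let $\tau$ be the unique positive solution of*

$$\tau=\frac{h}{4n}\sum_{j=1}^{n-1}\left(\tau+\sqrt{\tau^2+\csc^2\frac{\pi j}{n}}\right),\tag{1}$$

*and let $\alpha=(1+\tau^2)^{-1/2}$. Then $ck^{-\alpha}\le\mathcal E_k\le Ck^{-\alpha}$ for all $k\ge1$.*

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, $n=2$ and $0<h<2$. Then $ck^{-\alpha}\le\mathcal E_k\le Ck^{-\alpha}$ for all $k\geq1$, where*

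$$\alpha=\frac{2\sqrt{4-2h}}{4-h}.$$

The same exponent governs the iterates and the gradients.

**Corollary 1.** *In either theorem, normalise $R$ and the Lipschitz constants in the assumption to one. The worst-case values of*

$$\max_{t\le kn}\|x_t-x_*\|^2\qquad\text{and}\qquad\min_{t\le kn}\|g_t\|^2$$

*are $\Theta(k^{1-\alpha})$ and $\Theta(k^{-1-\alpha})$ respectively. In Theorem 1, for fixed $h$ and $n\to\infty$,*

$$\alpha=(1+o(1))\,\frac{\pi(2-h)}{h\ln n}.$$

### 3.4 Discussion

Table 2 lists the exponents for the standard step sizes.

**Table 2. The exponent $\alpha$ for $h=1$.**

| Step sizes | Blocks | $\alpha$ |
|---|---|---|
| $1/L$ | $2$ | $4\sqrt3/7\approx0.990$ |
| $1/L$ | $3$ | $\sqrt{18/19}\approx0.973$ |
| $1/L$ | $4$ | $\approx0.957$ |
| $1/L$ | $n\to\infty$ | $\sim\pi/\ln n$ |
| $1/L_i$ | $2$ | $2\sqrt2/3\approx0.943$ |

With step size $1/L$, reaching error $\varepsilon R^2$ takes $\Theta(\varepsilon^{-1/\alpha})$ cycles in the worst case, where $1/\alpha\sim(\ln n)/\pi$. The number of blocks therefore changes the degree of the polynomial complexity. With few blocks, the effect is hard to detect numerically. In the first row of Table 2, the factor $k^{1-\alpha}$ is only about $1.05$ at $k=100$.

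The hard instances have dimension growing with $k$, so the theorems do not describe the rate in a fixed dimension. The lower bound of Theorem 1 holds for all $0<h<2$, but we prove its upper bound only for $h\le1$.

## 4 Conclusion

We have found the exact order of the worst-case error of CBCD in terms of the initial distance. The result covers any number of blocks under global smoothness and two blocks under block-wise smoothness. Three questions remain: (1) the exponent under global smoothness for $1<h<2$; (2) the exact exponent under block-wise smoothness for $n\ge3$; (3) the exact exponent when the order is reshuffled in each cycle.

## References

- Beck A, Tetruashvili L (2013) On the convergence of block coordinate descent type methods. *SIAM J. Optim.* 23.
- Bertsekas DP, Tsitsiklis JN (1989) *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.
- Bolte J, Pauwels E (2022) Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195.
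- Drori Y, Teboulle M (2014) Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145.
- Friedman J, Hastie T, Tibshirani R (2010) Regularization paths for generalized linear models via coordinate descent. *J. Stat. Softw.* 33.
- Hong M, Wang X, Razaviyayn M, Luo ZQ (2017) Iteration complexity analysis of block coordinate descent methods. *Math. Program.* 163.
- Kamri Y, Hendrickx JM, Glineur F (2022) On the worst-case analysis of cyclic coordinate-wise algorithms on smooth convex functions. arXiv:2211.17018.
- Kamri Y, Glineur F, Hendrickx JM, Necoara I (2025) On the worst-case analysis of cyclic block coordinate descent type algorithms. arXiv:2507.16675.
- Lessard L, Recht B, Packard A (2016) Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26.
- Lu Z, Xiao L (2015) On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.* 152.
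- Nemirovski A, Yudin D (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov Y (2004) *Introductory Lectures on Convex Optimization*. Kluwer.
- Nesterov Y (2012) Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22.
- Saha A, Tewari A (2013) On the nonasymptotic convergence of cyclic coordinate descent methods. *SIAM J. Optim.* 23.
- Song C, Diakonikolas J (2023) Cyclic coordinate dual averaging with extrapolation. *SIAM J. Optim.* 33.
- Sun R, Hong M (2015) Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. *NeurIPS*.
- Sun R, Ye Y (2021) Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185.
- Taylor AB, Hendrickx JM, Glineur F (2017) Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161.
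- Wright SJ (2015) Coordinate descent algorithms. *Math. Program.* 151.
- Zames G, Falb PL (1968) Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6.

## Appendix A: Proofs of the upper bounds

By translation and scaling, we take $x_*=0$, $f(x_*)=0$ and $\|x_0\|=1$, and set the Lipschitz constants in the assumptions to one. The update becomes $x_{t+1}=x_t-hP_tg_t$.

A convex function with block constants $L_i$ is $\sum_iL_i$-smooth (Nesterov, 2012, Lemma 2). Hence $f$ is $L$-smooth, with $L=1$ in Theorem 1 and $L=2$ in Theorem 2, and $f_0\le1$. In both theorems,

$$4n\tau=hL\sum_{j=1}^{n-1}(\tau+D_j),\qquad D_j=\sqrt{\tau^2+\csc^2u_j}.\tag{2}$$

For Theorem 2, this reads $\sigma=h/(4-h)$. The solution exists and is unique, because $\sum_j(1+D_j/\tau)$ decreases from $\infty$ to $2(n-1)<4n/(hL)$. Apart from these symbols and those of Table 1, notation is local to each appendix.

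Every $1$-smooth convex function $F$ satisfies (Nesterov, 2004, Theorem 2.1.5)

$$F(y)-F(x)\ge\langle\nabla F(x),y-x\rangle+\tfrac12\|\nabla F(y)-\nabla F(x)\|^2.\tag{3}$$

For a window of steps $[a,b]$, write

$$T=b-a,\qquad D=f_a-f_b,\qquad S=\sum_{t=a}^{b}\|g_t\|^2.$$

**Lemma 1.** *We have $h(1-h/2)\|P_tg_t\|^2\le f_t-f_{t+1}\le h\|g_t\|^2$. If $T\ge n$, then $S\le CD$, and $\|x_t-x_a\|^2\le CTD$ for $a\le t\le b$.*

**Proof.** The first two inequalities follow from smoothness along a block and convexity. For $t\in[s,s+n]$ and $r\in[s,s+n-1]$,

$$\|P_rg_t\|\le\|P_rg_r\|+L\|x_t-x_r\|\le C\sqrt{f_s-f_{s+n}}.$$

Thus $\|g_t\|^2\le C(f_s-f_{s+n})$. Take $s=\min(t,b-n)$ and sum over $t$ to get $S\le CD$. The last claim follows from Cauchy–Schwarz. ∎

The central estimate is the following.

**Proposition 1.** *In the setting of either theorem, there is $\lambda=\lambda(n,h)>0$ such that every window with $T\ge n$ satisfies*

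$$\Big\|x_a-x_b-\lambda\sum_{t=a}^{b-1}g_t\Big\|^2\le4\lambda\,(\beta+CT^{-1/14})\,TD.\tag{4}$$

### A.1 From Proposition 1 to the rate

If $f_t=0$, the iterates stay fixed from then on. We therefore consider only times with $f_t>0$.

Let $e$ be the vector on the left of (4). Convexity gives $\langle g_t,x_t\rangle\ge f_t\ge f_a-D$. By Lemma 1,

$$\sum_{t=a}^{b-1}\langle g_t,x_a\rangle\ge Tf_a-CTD.$$

Consequently,

$$\begin{aligned}
\|x_b\|^2-\|x_a\|^2&\le2\|e\|\|x_a\|-2\lambda Tf_a+CTD\\
&\le\frac{\|e\|^2\|x_a\|^2}{2\lambda Tf_a}+CTD\\
&\le2(\beta+CT^{-1/14})\|x_a\|^2\frac D{f_a}+CTD.
\end{aligned}$$

Split time into consecutive windows, giving the window that starts at $a$ the length $T=n+\lceil f_a^{-1/2}\rceil$. With $U_t=1+\|x_t\|^2$, we obtain

$$\ln\frac{U_b}{U_a}\le\Big(\frac{2\beta}{f_a}+Cf_a^{1/28-1}\Big)D\le\int_{f_b}^{f_a}\Big(\frac{2\beta}y+Cy^{1/28-1}\Big)dy.$$

Summing gives $U_a\le Cf_a^{-2\beta}$ at the start of each window. Inside a window, $\|x_t-x_a\|^2\le CTD\le C$. Hence $\|x_t\|^2\le Cf_t^{-2\beta}$ at all times.

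Since $f_t\le\|g_t\|\|x_t\|$, Lemma 1 gives

$$f_t-f_{t+n}\ge c\|g_t\|^2\ge cf_t^{2+2\beta}.$$

Thus $f_t^{-(1+2\beta)}$ increases by at least $c$ in each cycle, and $f_{kn}\le Ck^{-\alpha}$. ∎

### A.2 Proposition 1 under block-wise smoothness

Let $\kappa=\cot(\theta/2)>1$. Then $h(1+\kappa)^2=8\kappa$ and $\beta=1/(\kappa^2-1)$.

Fix $t$, and put $v=P_tg_t$ and $e=P_t(g_t-g_{t+1})$. Applying (3) within the updated block, in both directions, gives

$$f_t-f_{t+1}\ge h\langle v-e,v\rangle+\tfrac12\|e\|^2,\qquad f_{t+1}-f_t\ge-h\|v\|^2+\tfrac12\|e\|^2.$$

Add these with weights $(\kappa+1)/2$ and $(\kappa-1)/2$ to get

$$f_t-f_{t+1}\ge h\big\|v-\tfrac{\kappa+1}4e\big\|^2.$$

Set $\lambda=h(\kappa+1)/(2(\kappa-1))$ and

$$\varepsilon_t=hP_tg_t-\lambda P_t(g_t+g_{t+1})=-\tfrac{2h}{\kappa-1}\big(v-\tfrac{\kappa+1}4e\big).$$

Then $\|\varepsilon_t\|^2\le8\lambda\beta(f_t-f_{t+1})$. These vectors alternate between two orthogonal blocks, so

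$$\Big\|\sum_{t=a}^{b-1}\varepsilon_t\Big\|^2\le8\lambda\beta\lceil T/2\rceil D.$$

Since $P_t+P_{t-1}$ is the identity, this sum differs from the vector in (4) by $\lambda(P_{a-1}g_a-P_{b-1}g_b)$. That difference has norm at most $C\sqrt D$, which proves (4). ∎

### A.3 A multiplier

In the rest of this appendix, $L=1$ and $h\le1$. With $s=\sin^2(\omega/2)$, define

$$w(\omega)=2\sqrt{\alpha^2s+\sigma^2s^2},\qquad M(\omega)=w(\omega)+\mathrm i\sigma\sin\omega,\qquad N(\omega)=\frac{M(\omega)}{e^{\mathrm i\omega}-1}.$$

**Lemma 2.** *There are numbers $0\le\mu_l\le C/l^2$ such that*

$$M(\omega)=\sigma(1-e^{-\mathrm i\omega})+w^\circ(\omega),\qquad w^\circ(\omega)=\sum_{l\ge1}2\mu_l(1-\cos l\omega)\le\alpha|\omega|.$$

**Proof.** We have $w^\circ=w-2\sigma s\le2\alpha\sqrt s\le\alpha|\omega|$. With $p=\tau^{-2}$,

$$\frac{w^\circ}{2\sigma}=\sqrt{s(s+p)}-s=\frac{2p}\pi\int_0^{\pi/2}\frac{s\cos^2y}{s+p\sin^2y}\,dy.$$

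For $z>0$, the function $1/(s+z)$ is a power series in $\cos\omega$ with positive coefficients. Hence $s/(s+z)=1-z/(s+z)$ has non-positive Fourier coefficients at all non-zero indices, and so does $w^\circ$.

These coefficients are $O(l^{-2})$, since $w^\circ$ is continuous on the circle and smooth on $[0,2\pi]$. Finally, $w^\circ(0)=0$ fixes the constant term. ∎

For $\omega=2u$ with $0<u<\pi$, put

$$G(u)=\sqrt{1+\alpha^2\cot^2u},\qquad H(u)=\frac{\alpha\cot u}{G(u)}.$$

Then $w=2G\sin^2u$ and $N=-\sin^2u\,(G+\mathrm i\sigma\cot u)(1+\mathrm i\cot u)$. It follows that $|N|=1$ and

$$\frac{2(1-\sigma\operatorname{Re}N)}w=G+\sigma,\quad\frac{2(\operatorname{Re}N-\sigma)}w=-1-\frac\sigma G,\quad-\frac{2\alpha\operatorname{Im}N}w=H(G+\sigma).\tag{5}$$

Since $G(u_j)=\alpha D_j$, equation (2) becomes

$$\sum_{j=1}^{n-1}\big(G(u_j)+\sigma\big)=\frac{4n\sigma}h.\tag{6}$$

The next lemma controls oscillations that do not repeat with each cycle.

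**Lemma 3.** *Let $0<|\omega_0|\le\pi/n$, and let $w_j,N_j$ be the values of $w,N$ at $\omega_0+2u_j$. Then*

$$\Big|\frac{2n}h+\sum_{j=0}^{n-1}\frac{N_j}{w_j}\Big|\ge\sum_{j=0}^{n-1}\frac1{w_j}.$$

**Proof.** By conjugation, assume $\omega_0=2u>0$. Put $\psi=nu\in(0,\pi/2]$. Write the left side as $|A+\mathrm iB|$ and the right side as $W$. Let $G_j,H_j$ denote values at $u+u_j$. By (5),

$$\begin{aligned}
X&:=2(W-\sigma A)=\sum_j(G_j+\sigma)-4n\sigma/h,\\
Y&:=2(A-\sigma W)=4n/h-\sum_j(1+\sigma/G_j)\ge n(3-\sigma),\\
J&:=-2\alpha B=\sum_jH_j(G_j+\sigma)=n\alpha\cot\psi+\sigma\sum_jH_j.
\end{aligned}$$

The last equality uses $\sum_j\cot(u+u_j)=n\cot nu$. Since $Y^2-X^2=4\alpha^2(A^2-W^2)$, it suffices to prove $X^2-J^2\le Y^2$.

The function $H$ is decreasing and odd about $\pi/2$, while $G$ is even about $\pi/2$. Thus $\sum_jH_j$ decreases from $1$ to $0$ as $u$ goes from $0$ to $\pi/(2n)$. Therefore

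$$0\le J\le n\cot\psi+\sigma.$$

Let $r=(1-H)(G+\sigma)$, extended continuously by $r(0)=0$. By (6) and these symmetries,

$$E:=X-J=\sum_{j=0}^{n-1}\big(r(u+u_j)-r(u_j)\big),\qquad r'(y)=\alpha\csc^2y\,\Big(1-H+\frac\sigma{G^3}\Big)\ge0.$$

We bound $r'$ using $1-H^2=G^{-2}$.

- On $(0,\pi/2]$, we have $H\ge0$ and $G\sin y\ge\alpha$. Hence $r'\le(1+\sigma)/\alpha\le1+2\tau$. We use this for $j=0$.
- Everywhere, $1-H+\sigma/G^3\le2-H-H^2\le9/4$. We use this for $j\ge1$.

Moreover,

$$\int_0^u\sum_{j\ge1}\csc^2(y+u_j)\,dy=\cot u-n\cot\psi\le n\Big(\frac1\psi-\cot\psi\Big)\le\frac{4n\psi}{\pi^2},$$

where the last step uses convexity of $1/\psi-\cot\psi$.

From (2), $h\le1$ and $D_j\le\tau+n/2$, we get $\sigma\le\tau\le(n-1)/4$. Hence $0\le E\le bn\psi$ for any number $b$ with

$$b\ge\frac{9\alpha}{\pi^2}+\frac{n+1}{2n^2}.$$

Using $\psi\cot\psi\le1-\psi^2/3$, we obtain

$$X^2-J^2=E(E+2J)\le n^2b\Big(2+\big(b-\tfrac23\big)\psi^2+\frac\psi2\Big).$$

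If $\sigma\le1/2$, take $b=1.3$. The right side is below $5.7n^2$, whereas $Y^2\ge6.25n^2$.

If $\sigma>1/2$, then $n\ge4$ and $\alpha<0.87$, so we may take $b=1$. The right side is below $3.7n^2$, whereas $Y^2\ge4n^2$. ∎

We now truncate the multiplier. For a large integer $m$, define finitely many weights $\nu_l\ge0$ by

$$\begin{aligned}
M_m(\omega)&=\sum_l\nu_l(1-e^{\mathrm il\omega})\\
&=\sigma(1-e^{-\mathrm i\omega})+w_m^\circ(\omega)+\frac{\sigma-\tan(\theta/2)}{m^4}\,(1-e^{\mathrm im^4\omega}),
\end{aligned}$$

where $w_m^\circ$ keeps the terms $l\le m^2$ of $w^\circ$. Then

$$|M_m-M|\le\frac C{m^2},\qquad-\sum_ll\nu_l=\tan\frac\theta2,\qquad\sum_l|l|\nu_l\le C\ln m.\tag{7}$$

Let $N_m=M_m/(e^{\mathrm i\omega}-1)$, extended continuously to $\omega=0$.

**Lemma 4.** *Let $W_0=\sum_{j=1}^{n-1}1/w(2u_j)$ and $\lambda=2\tau/W_0$. For $|\omega_0|\le\pi/n$ and $z\in\mathbb C^n$, put $\omega_j=\omega_0+2u_j$, $V=\frac hn\sum_jz_j$ and*

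$$Q=\sum_{j=0}^{n-1}\Big(\operatorname{Re}M_m(\omega_j)\,|z_j|^2+\operatorname{Re}\big(N_m(\omega_j)\bar z_jV\big)\Big).$$

*Then $Q\ge-C\|z\|^2/m$. If $\omega_0=0$, then*

$$Q\ge\frac{|V-\lambda z_0|^2}{2\tau\lambda}-\frac Cm\|z\|^2.$$

**Proof.** Suppose $w_j>0$ and $|N_j|=1$ on some index set, and let $W=\sum1/w_j$. Completing squares and applying Cauchy–Schwarz gives

$$\sum\big(w_j|z_j|^2+\operatorname{Re}(N_j\bar z_jV)\big)\ge\frac1W\Big|\sum z_j+\frac V2\sum\frac{N_j}{w_j}\Big|^2-\frac W4|V|^2.\tag{8}$$

*Case $|\omega_0|\ge1/m$.* By (7), replacing $M_m,N_m$ with $M,N$ changes $Q$ by at most $C\|z\|^2/m$. The resulting form is non-negative by (8) and Lemma 3.

*Case $|\omega_0|<1/m$.* At the same cost, replace the coefficients with $j\ge1$ by $w(2u_j)$ and $N(2u_j)$. By (5), (6) and symmetry,

$$\frac{2n}h+\sum_{j\ge1}\frac{N(2u_j)}{w(2u_j)}=\frac{W_0}\sigma.$$

Apply (8) to $j\ge1$, using $\sum_{j\ge1}z_j=nV/h-z_0$. Drop the term $\operatorname{Re}M_m(\omega_0)|z_0|^2\ge0$. This gives

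$$Q\ge\frac{|\lambda z_0|^2+|V|^2-2\operatorname{Re}(\zeta\lambda\bar z_0V)}{2\tau\lambda}-\frac Cm\|z\|^2,\qquad\zeta=\tau\Big(\frac1\sigma-N_m(\omega_0)\Big).$$

At $\omega_0=0$, we have $N_m=\tan(\theta/2)$, so $\zeta=1$ and the claim follows. Otherwise,

$$\zeta=\alpha+\mathrm i\sigma y+(1-\alpha)K+O(1/m),\qquad y=\frac{w_m^\circ(\omega_0)}{\alpha\omega_0},\quad K=\frac1{m^4}\sum_{l=0}^{m^4-1}e^{\mathrm il\omega_0}.$$

Lemma 2 gives $|y|\le\min(1,Cm^2|\omega_0|)$, and the geometric sum gives $|K|\le\min(1,\pi/(m^4|\omega_0|))$. Thus one of $|y|$ and $|K|$ is at most $C/m$. In either case $|\zeta|\le1+C/m$, which completes the proof. ∎

### A.4 Proposition 1 under global smoothness

For bounded $T$, inequality (4) follows from Lemma 1. Let $T$ be large and put $m=\lfloor T^{1/7}\rfloor$.

**Choosing a sub-window.** Cut $[a,b)$ into pieces of length $nm^4$ and a shorter remainder. Among the first $m^2$ pieces, choose one on which $\sum\|g_t\|^2\le S/m^2$. Do the same among the last $m^2$ pieces. Let $I=[a',b')$ run from the start of the first chosen piece to the end of the second.

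The length $T'$ of $I$ is a multiple of $n$, and $T-T'\le CT/m$. Put $D'=f_{a'}-f_{b'}\le D$.

**Periodic extension.** Extend $(g_t)_{t\in I}$ periodically to $\tilde g_t$, $t\in\mathbb Z$. Define $\tilde x$ by $\tilde x_{a'}=x_{a'}$ and $\tilde x_{t+1}=\tilde x_t-hP_t\tilde g_t$. For $0<|l|\le m^4$, let

$$q_l=\sum_{t\in I}\Big(\langle\tilde g_t,\tilde x_{t+l}-\tilde x_t\rangle+\tfrac12\|\tilde g_{t+l}-\tilde g_t\|^2\Big).$$

When $t+l\in I$, the summand is at most $f_{t+l}-f_t$ by (3). These differences sum to $-lD'+O(|l|S/m^2)$, since $f$ varies by at most $hS/m^2$ on each end piece.

The remaining $|l|$ summands involve only $2|l|$ gradients from the end pieces. By Cauchy–Schwarz, they sum to $O(|l|S/m^2)$. Using (7), we obtain

$$\sum_l\nu_lq_l\le\tan(\theta/2)\,D'+CS/m.\tag{9}$$

**Passing to frequencies.** Consider one scalar coordinate in block $i$. Expand that coordinate of $\tilde g_t$ as $\sum_\omega z(\omega)e^{\mathrm i\omega(t-i)}$, where $\omega$ ranges over multiples of $2\pi/T'$ modulo $2\pi$. The same coordinate of $hP_t\tilde g_t$ has coefficients

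$$V(\omega)=\frac hn\sum_{j=0}^{n-1}z(\omega+2u_j).$$

That of $\sum_l\nu_l(\tilde x_{t+l}-\tilde x_t)$ has coefficients $N_m(\omega)V(\omega)$.

By Parseval's identity, this coordinate contributes to $\frac1{T'}\sum_l\nu_lq_l$ one form $Q$ from Lemma 4 for each class of frequencies modulo $2\pi/n$. At frequency zero, $z(0)$ and $V(0)$ are the corresponding coordinates of $\frac1{T'}\sum_Ig_t$ and $(x_{a'}-x_{b'})/T'$. Summing over coordinates gives

$$\sum_l\nu_lq_l\ge\frac1{2\tau\lambda T'}\Big\|x_{a'}-x_{b'}-\lambda\sum_{t\in I}g_t\Big\|^2-\frac{CS}m.$$

Combine this with (9), $\tau\tan(\theta/2)=2\beta$ and $S\le CD$. The squared norm is then at most $4\lambda\beta TD+CTD/m$. Restoring the steps outside $I$ changes the norm by at most $C\sqrt{TD/m}$. Since $m^{-1/2}\asymp T^{-1/14}$, this proves (4). ∎

## Appendix B: Proofs of the lower bounds

We use the step size $h$ and equation (2), with $L=1$ for Theorem 1 and $L=2$ for Theorem 2. We prescribe a trajectory and then show that an admissible function generates it.

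### B.1 Interpolation

For a differentiable convex function $\Omega$, write

$$\mathcal B(g,g')=\Omega(g)-\Omega(g')-\langle\nabla\Omega(g'),g-g'\rangle.$$

**Lemma 5.** *Let $\Omega:\mathbb R^d\to\mathbb R$ be $C^1$ and strongly convex. Suppose that finitely many triples $(x_t,g_t,f_t)$ satisfy*

$$\Delta(s,t):=f_t-f_s-\langle g_s,x_t-x_s\rangle\ge\mathcal B(g_s,g_t)\quad\text{for all }s,t.\tag{10}$$

*Then some differentiable convex $f$ has $f(x_t)=f_t$ and $\nabla f(x_t)=g_t$. Moreover, for every orthogonal projection $P$ such that $\Omega-\frac12\|P\cdot\|^2$ is convex, $P\nabla f$ is $1$-Lipschitz along the range of $P$.*

**Proof.** Let $F(g)=\max_t\{\langle x_t,g\rangle-f_t+\mathcal B(g,g_t)\}$. This is $\Omega$ plus a convex function, so its conjugate $f$ is finite and differentiable.

We have $F(g)\ge\langle x_s,g\rangle-f_s$, with equality at $g_s$ by (10). This gives the prescribed values and gradients.

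If $F-\frac12\|P\cdot\|^2$ is convex, monotonicity of its subdifferential gives

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|P(\nabla f(x)-\nabla f(y))\|^2.$$

Cauchy–Schwarz finishes the proof. ∎

Fix

$$q=6+1/\beta,\qquad r=2\beta q,\qquad\epsilon=1/(q+r/2).$$

For Theorem 1, take $\Omega(g)=\frac12\|g\|^2$, with $P$ the identity. For Theorem 2, take two blocks of equal dimension and

$$\Omega(g)=\tfrac14\|g\|^2+\|\Pi g\|^{2-\epsilon}+\|g\|^{2+\epsilon},$$

where $\Pi$ projects onto the vectors with equal blocks. When $\Pi g\ne0$, the second derivative in a direction $y$ is at least

$$\tfrac12\|y\|^2+\|\Pi g\|^{-\epsilon}\|\Pi y\|^2+\|\Pi g\|^\epsilon\|y\|^2\ge\tfrac12\|y\|^2+\|\Pi y\|\|y\|\ge\|P_iy\|^2.$$

Since $\Omega$ is $C^1$, the function $\Omega-\frac12\|P_i\cdot\|^2$ is convex for both blocks.

### B.2 The extremal periodic pattern

Define three sequences indexed by $l$ modulo $n$:

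$$\begin{aligned}
\Xi_l&=\frac h{2n}\sum_{j=1}^{n-1}(1+\mathrm i\cot u_j)\,e^{-2\mathrm iu_jl},\\
A_l&=\frac{hL}{4n}\sum_{j=1}^{n-1}\Big(1+\frac\tau{D_j}\Big)(1+\mathrm i\cot u_j)\,e^{-2\mathrm iu_jl},\\
B_l&=\frac{hL}{4n}\sum_{j=1}^{n-1}\frac{\csc^2u_j}{D_j}\,e^{-2\mathrm iu_jl}.
\end{aligned}$$

They are real and have mean zero. Taking differences in $l$ shows that $\Xi_l=\frac hn(\frac{n-1}2-l)$ for $0\le l<n$. Equation (2) gives

$$B_0=\tau(1-A_0),\qquad0<A_0<1.\tag{11}$$

Take orthogonal vectors $v,w$ of equal norm and $\rho\in[1/2,1]$. Let block $t+l$ of $\xi_t^\circ$ be $\Xi_lv$, and let block $t+l$ of $\eta_t^\circ$ be $\rho(A_lv+B_lw)$.

The Fourier coefficients above satisfy $|\hat A_j|^2+|\hat B_j|^2=L\hat A_j\overline{\hat\Xi_j}$. Hence $\langle\eta_s^\circ,\eta_t^\circ\rangle=\rho L\langle\eta_s^\circ,\xi_t^\circ\rangle$. As $\|\eta_s^\circ\|=\|\eta_t^\circ\|$, we obtain

$$-\langle\eta_s^\circ,\xi_t^\circ-\xi_s^\circ\rangle=\frac{\|\eta_s^\circ-\eta_t^\circ\|^2}{2\rho L}.\tag{12}$$

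If $s\not\equiv t\pmod n$, then $\|\eta_s^\circ-\eta_t^\circ\|\asymp\|v\|$, because the coefficient with $j=1$ is non-zero.

### B.3 A curve approaching the critical angle

Work in $L^2(\mu)$, where $d\mu=(y^{r-1}+y^{r-5/4})\,dy$ on $(0,\infty)$. For $s\ge1$ and $j=0,1,2$, let

$$M_j(s)=\int_0^sy^{jq}\,d\mu=\frac{s^{r+jq}}{r+jq}\big(1+c_js^{-1/4}\big),\qquad c_j=\frac{r+jq}{r+jq-1/4}.$$

Let $\chi_s$ be the indicator of $[0,s]$. With the moments evaluated at $s$, put

$$b_s=y^q\chi_s,\qquad z_s=s^{-q}b_s-\chi_s,\qquad\ell_s=\frac{b_s-(M_1/M_0)\chi_s}{M_2-M_1^2/M_0}.$$

Then $z_s'=-qs^{-q-1}b_s$, $\langle\ell_s,\chi_s\rangle=0$ and $\langle\ell_s,b_s\rangle=1$.

The function $t\mapsto t^q\langle\ell_s,z_t\rangle$ equals $1$ for $t\ge s$. Its derivative is $-qt^{q-1}\langle\ell_s,\chi_t\rangle$. This is non-negative, because $\ell_s$ is first negative and then positive, with integral zero. Therefore

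$$\langle\ell_s,z_t\rangle\le t^{-q},\qquad\text{with equality if }t\ge s.\tag{13}$$

The acute angle between $\ell_s$ and $b_s$ has squared sine

$$\frac{M_1^2}{M_0M_2}=\sigma^2\,\frac{(1+c_1s^{-1/4})^2}{(1+c_0s^{-1/4})(1+c_2s^{-1/4})}.$$

Here we used $r(r+2q)/(r+q)^2=1-\alpha^2$. Since $c_0+c_2>2c_1$, this angle falls short of $\theta$ by an amount of order $s^{-1/4}$ for large $s$.

Next, smooth the curve by setting

$$Z(a)=\int_{a+1}^{a+2}z_s\,ds,\qquad\delta(a)=\int_{a+1}^{a+2}s^{-q}\,ds,\qquad\Gamma(a)=\int_a^{a+1}\ell_s\,ds.$$

From now on $a\ge a_*$, where $a_*=a_*(n,h)$ is large. The constants in the estimates in terms of $a$ do not depend on $a_*$. By (13),

$$\langle\Gamma(a'),Z(a)\rangle\le\delta(a),\qquad\text{with equality if }a'=a.\tag{14}$$

The formulas for $M_j$ show that $\chi_s$, $b_s$, $z_s'$ and $\ell_s$ each change by a relative amount $O(a^{-1/2})$ on $[a,a+2]$. Put $V(a)=a^{-q-r/2}$. Then

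$$\|Z\|\asymp a^{r/2},\quad\|Z'\|\asymp a^{r/2-1},\quad\|\Gamma\|\asymp V,\quad\|Z''\|\le C\|Z'\|,\quad\|\Gamma'\|\le CV.$$

The angle $\vartheta(a)$ between $\Gamma(a)$ and $-Z'(a)$ still satisfies $\theta-\vartheta(a)\asymp a^{-1/4}$.

Let $\varphi(y)=y+y^{1+1/q}$ and $m(a)=\varphi'(\delta(a))\Gamma(a)$. Define $\rho(a)$ by

$$\frac{\rho B_0}{1-\rho A_0}=\tan\vartheta(a).$$

By (11), $1-\rho\asymp a^{-1/4}$. There are unique vectors $v(a)$, a positive multiple of $-Z'(a)$, and $w(a)\perp v(a)$ such that

$$m+\rho(A_0v+B_0w)=v.\tag{15}$$

The choice of $\rho$ gives $\|w\|=\|v\|\asymp V$. These quantities depend smoothly on $m$ and $Z'/\|Z'\|$, and $\vartheta$ stays in a compact subset of $(0,\pi/2)$. Hence

$$\|m'\|+\|v'\|+\|w'\|\le CV,\qquad|\rho'|\le C.\tag{16}$$

### B.4 The trajectory

Let $a(t)$ solve

$$\dot a=\frac{h\|v(a)\|}{n\|Z'(a)\|}\asymp a^{1-q-r},\qquad a(-n)=a_*.$$

Then $\frac d{dt}Z(a(t))=-\frac hnv(a(t))$. A subscript $t$ on $a,\dot a,Z,\delta,m,v,w,\rho,V$ denotes the value at time $t$. Note that $a_{t+1}-a_t\asymp\dot a_t$.

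For integers $t\ge0$ and $0\le l<n$, define block $t+l$ of $x_t$ to be

$$Z\big(a(t+l-\tfrac{n-1}2)\big).$$

Then $x_{t+1}$ differs from $x_t$ only in block $t$. Write the change in that block as $-h\bar v_t$. By (16), $\bar v_t=v_t+O(\dot a_tV_t)$.

Let $\mathbf 1\otimes y$ denote the vector with all blocks equal to $y$. Decompose

$$x_t=\mathbf 1\otimes(Z_t+e_t)+\xi_t,$$

where the blocks of $\xi_t$ sum to zero. By (16), $e_t=O(\dot a_tV_t)$, and block $t+l$ of $\xi_t$ is $\Xi_lv_t+O(\dot a_tV_t)$.

Define

$$g_t=\mathbf 1\otimes m_t+\eta_t.$$

Here block $t+l$ of $\eta_t$ is $\rho_t(A_lv_t+B_lw_t)$, with $\bar v_t-v_t$ added when $l=0$ and subtracted when $l=1$. The blocks of $\eta_t$ sum to zero. By (15), block $t$ of $g_t$ equals $\bar v_t$, so

$$x_{t+1}=x_t-hP_tg_t.$$

Let $\tilde\xi_t,\tilde\eta_t$ be $\xi_t,\eta_t$ with the blocks listed in the order $l=0,\dots,n-1$. Then

$$\|\tilde\xi_{t+1}-\tilde\xi_t\|+\|\tilde\eta_{t+1}-\tilde\eta_t\|+\|m_{t+1}-m_t\|\le C(a_{t+1}-a_t)V_t.\tag{17}$$

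Finally, define

$$f_t=n\varphi(\delta_t)+n\langle m_t,e_t\rangle+p_t,\qquad p_t=-\sum_{j\ge t}\langle\tilde\eta_j,\tilde\xi_{j+1}-\tilde\xi_j\rangle.$$

By (17), $|p_t|\le C\int_{a_t}^\infty V^2\,da\le Ca_tV_t^2$. Add the triple $(x_*,g_*,f_*)=(0,0,0)$.

### B.5 Verification of the interpolation conditions

Fix times $s\ne t$, and put

$$a=\min(a_s,a_t),\qquad d=|a_s-a_t|,\qquad V=V(a).$$

Note that $V^\epsilon=1/a$. Expanding the definitions gives

$$\begin{aligned}
\Delta(s,t)={}&n\big[\varphi(\delta_t)-\varphi(\delta_s)-\langle m_s,Z_t-Z_s\rangle\big]+n\langle m_t-m_s,e_t\rangle\\
&+\big[p_t-p_s-\langle\eta_s,\xi_t-\xi_s\rangle\big].
\end{aligned}\tag{18}$$

By (14), and because $\varphi''$ is decreasing, the first bracket is at least

$$\tfrac12\varphi''(\delta(a))(\delta_t-\delta_s)^2\ge ca^{-q-3}\min(d,1)^2\ge ca^3V^2\min(d,1)^2.\tag{19}$$

The last step uses $q+r\ge6$.

**Distant times ($d\ge1$).** The other terms of (18) are $O(aV^2)$. Also, $\mathcal B(g_s,g_t)\le CV^{2-\epsilon}=CaV^2$. Thus (19) gives (10) when $a_*$ is large.

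**Nearby times ($d<1$).** Here $\dot a_s,\dot a_t\le Cd$, so the middle term of (18) is $O(d^2V^2)$. In both models,

$$\mathcal B(g_s,g_t)\le\Big(\frac1{2L}+\frac Ca\Big)\|\eta_s-\eta_t\|^2+Cad^2V^2.\tag{20}$$

For the quadratic term of $\Omega$, this follows from $\|m_s-m_t\|\le CdV$. The term $\|\Pi g\|^{2-\epsilon}$ contributes at most $\|\Pi g_t\|^{-\epsilon}\|\Pi(g_s-g_t)\|^2$, by concavity of $y\mapsto y^{1-\epsilon/2}$. The term $\|g\|^{2+\epsilon}$ contributes at most $CV^\epsilon\|g_s-g_t\|^2$.

Suppose first that $s\equiv t\pmod n$. Then $\|\eta_s-\eta_t\|\le CdV$ by (17). The last bracket of (18) equals

$$\pm\sum_{j=\min(s,t)}^{\max(s,t)-1}\langle\tilde\eta_j-\tilde\eta_s,\tilde\xi_{j+1}-\tilde\xi_j\rangle=O(d^2V^2).$$

Hence $\Delta-\mathcal B\ge(ca^3-Ca)d^2V^2\ge0$.

Now suppose that $s\not\equiv t\pmod n$. We have $p_t-p_s=O(dV^2)$. The vectors $\xi_s,\xi_t,\eta_s,\eta_t$ are within $CdV$ of the pattern in Section B.2 with parameters $v_s,w_s,\rho_s$. By (12), (19), (20) and $1-\rho_s\asymp a^{-1/4}$,

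$$\Delta-\mathcal B\ge V^2\big(ca^3d^2+ca^{-1/4}-Cad^2-C/a-Cd\big).$$

This is non-negative for large $a_*$, because $a^3d^2+a^{-1/4}\ge2a^{11/8}d$.

**Pairs involving the minimiser.** By (14),

$$\Delta(*,t)=n\varphi(\delta_t)+O(a_tV_t^2),\qquad\Delta(t,*)=\frac nq\delta_t^{1+1/q}+O(a_tV_t^2).$$

Both are at least $ca_t^{-q-1}$. This exceeds the corresponding value of $\mathcal B$, which is $O(a_tV_t^2)$.

Thus (10) holds for all pairs. Fix $a_*$. Since $q+r=q/\alpha$, the differential equation gives $a_t\asymp(t+1)^{\alpha/q}$. Therefore

$$f_t\asymp(t+1)^{-\alpha},\qquad\|x_t\|^2\asymp(t+1)^{1-\alpha},\qquad\|g_t\|^2\asymp(t+1)^{-1-\alpha}.\tag{21}$$

Given $k$, keep the triples indexed by $*,0,\dots,kn$. Take each block to be the finite-dimensional span of all blocks of these vectors. Lemma 5 gives an admissible function with minimiser $0$ on which CBCD produces $x_0,\dots,x_{kn}$. The norm $\|x_0\|$ does not depend on $k$, so $\mathcal E_k\ge ck^{-\alpha}$. Together with Appendix A, this proves Theorems 1 and 2. ∎

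## Appendix C: Proof of Corollary 1

The lower bounds follow from (21), after replacing $f$ by $f(\|x_0\|\,\cdot)/\|x_0\|^2$.

For the upper bounds, let $a\ge n$. Lemma 1 and the theorems give

$$\sum_{t=a}^{2a}\|g_t\|^2\le Ca^{-\alpha},\qquad\max_{a\le t\le2a}\|x_t-x_a\|^2\le Ca^{1-\alpha}.$$

The first inequality bounds the smallest gradient. Summing the square roots of the second over dyadic windows bounds the distance.

Finally, equation (1) can be written as

$$\Big(\frac{4n}h-2(n-1)\Big)\tau=\sum_{j=1}^{n-1}(D_j-\tau).$$

Each summand lies between $\max(\csc u_j-\tau,0)$ and $\csc u_j$. The sum is therefore at most $\frac{2n}\pi(\ln n+O(1))$, so $\tau=O(\ln n)$.

Keeping only the terms with $\min(j,n-j)\le n/\ln n$ shows that the sum is at least $\frac{2n}\pi(\ln n-\ln\ln n-O(1))$. The implied constants here depend only on $h$. Hence

$$\tau\sim\frac{h\ln n}{\pi(2-h)},$$

which gives the stated asymptotic form of $\alpha$. ∎
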